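\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{The price of data splitting for learned MMD tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel two-sample tests often spend part of their data on learning a kernel, and evaluate the maximum mean discrepancy (MMD) on the rest. We determine the worst-case cost of doing so, relative to all other tests. Take any two-sample test on $n$ observations, at a sufficiently small level. We show that a kernel learned from $(1+\varepsilon)n$ observations, and tested on as many again, matches its power to within $\varepsilon$ for every pair of distributions at once. If the learner may decide when to stop training, and may see the held-out points without their labels, the total falls to $(\frac{e}{e-1}+\varepsilon)n$. Both constants are optimal, and neither freedom helps without the other. The learners are explicit, use the competing test as a black box, and need no assumptions on the distributions or the sample space.
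\end{abstract}

The kernel of an MMD test (Gretton et al., 2012) is commonly chosen on a training set, by maximizing an estimate of the ratio of $\mmd^2$ to the standard deviation of its estimator (Sutherland et al., 2017; Liu et al., 2020). Sutherland and Deka (2022) derive variance estimators for this purpose. They distinguish the number of observations available for assessing a kernel from the number on which it will be run. We ask how large these two numbers must be for a learned kernel to do as well as any other method.

We observe independent copies $(Z_j,S_j)$ of a \emph{point} $Z\in\X$ and a \emph{label} $S$. The label is a uniform sign, with $Z\sim P$ if $S=1$ and $Z\sim Q$ if $S=-1$. Two samples of equal fixed size can be simulated from such data, and conversely, with probability tending to one and the loss of a vanishing fraction of the observations. A \emph{test} $\psi$ is a possibly randomized $\{0,1\}$-valued function of the data. It has level $\alpha$ if $\E\psi\le\alpha$ whenever $P=Q$.

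A \emph{split test} on $N$ observations reads the first $\tau$ labels, and then chooses a positive semidefinite Gram matrix $K$ for the remaining $m=N-\tau$ points. Its statistic is
\[
 T(S)=\frac{4}{m(m-1)}\sum_{i\ne j;\ i,j>\tau}S_iS_jK_{ij},
\]
which is unbiased for $\mmd^2(P,Q)$ when $K_{ij}=k(Z_i,Z_j)$ for a fixed kernel $k$. It rejects when at most a fraction $\alpha$ of the sign vectors $s\in\{\pm1\}^m$ have $T(s)\ge T(S)$, and never rejects if $m<2$. It therefore has level $\alpha$. The split is \emph{fixed} if $\tau$ is deterministic, and \emph{adaptive} if $\tau$ is a stopping time. The learner is \emph{inductive} if the stopping rule and the kernel $k$ use only the first $\tau$ observations. It is \emph{transductive} if the stopping rule and $K$ may also use all of $Z_1,\dots,Z_N$, as the median heuristic and the method of Biggs et al.\ (2023) do. All learners may randomize.

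Define the \emph{price} of a kind of split test as the infimum of the $c$ with the following property. For every $\varepsilon>0$ and all small enough $\alpha$, every level-$\alpha$ test $\psi$, on any space and any number $n$ of observations, admits a split test of that kind with $N\le cn$ and
\[
 \Pr\nolimits_{P,Q}(\text{the split test rejects})\ \ge\ \Pr\nolimits_{P,Q}(\psi\text{ rejects})-\varepsilon
 \qquad\text{for all }P,Q.
\]
It is not evident that any price is finite. Our main result is that the prices are
\[
\begin{array}{l|cc}
 &\text{inductive}&\text{transductive}\\\hline
 \text{fixed split}&2&2\\
 \text{adaptive split}&2&\kappa:=e/(e-1)\approx1.582.
\end{array}
\]
Among fixed splits, only the even one attains the constant $2$. Kernels of rank one suffice throughout, so the upper bounds also cover witness and logit tests (K\"ubler et al., 2022; Cheng and Cloninger, 2022).

The efficiency of splitting was studied by Cox (1975) in a normal means problem, and concern about it motivates kernel tests that avoid it (K\"ubler et al., 2020; Biggs et al., 2023). The closest positive results are for particular models. Kim et al.\ (2021) and Kim and Ramdas (2024) find constant-factor losses for high-dimensional means. Gerber et al.\ (2023) show that classifier tests are minimax optimal, or nearly so, for discrete distributions, smooth densities and Gaussian sequences. Liu et al.\ (2020) compare a learned kernel with the best kernel in its class. Here the competitor is arbitrary, the comparison holds at each $(P,Q)$, and the constants are exact.

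Several ingredients are borrowed. Testing by betting on labels appears in Lh\'eritier and Cazals (2018); see also Shekhar and Ramdas (2024). Koning and van Meer (2025) turn a test into a martingale by conditioning under the null. The stability of bagging is studied by Soloff et al.\ (2024). We pass from a leave-one-out bound to a high-probability bound by pairing a backward with a forward martingale, an idea of Aden-Ali et al.\ (2023). The constant $\kappa$ is familiar from online algorithms (Karlin et al., 1994).

Section~\ref{sec:gain} reduces power to a logarithmic gain and collects three inequalities. Section~\ref{sec:learn} builds the learners, ending in Theorems~\ref{thm:fixed} and~\ref{thm:adaptive}. Section~\ref{sec:lower} proves the matching lower bounds, Theorems~\ref{thm:lower} and~\ref{thm:inductive}.

As with Bahadur efficiency, the sharp constants concern small $\alpha$. At a conventional level we obtain a constant factor (Corollary~\ref{cor:level}), but not its best value. Our learners are also built from the competing test. We do not claim that maximizing the usual criterion over a given family of kernels attains these bounds.

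\section{Gain and variance expressions}\label{sec:gain}

Write $L=\log(1/\alpha)$ and fix $\varepsilon\in(0,1/2)$. We will choose $\delta\in(0,\varepsilon/20]$ and an integer $J\ge1$ depending only on $\varepsilon$. Put $\rho=1-\delta$ and $\lambda=\delta/4$. Until Section~\ref{sec:lower}, all constants depend only on $\varepsilon$.

\subsection{Gain of a rank-one kernel}

Suppose the learner assigns a \emph{bet} $g_j\in(-1,1)$ to each held-out point, and takes $K_{ij}=f_if_j$ with $f_j=\artanh g_j$. Its \emph{gain} is
\[
 G=\sum_{j>\tau}\log(1+S_jg_j)=\sum_{j>\tau}S_jf_j+\frac12\sum_{j>\tau}\log(1-g_j^2).
\]
The statistic $T(s)$ is increasing in $|\sum s_jf_j|$. For uniform $s$, the product $\prod(1+s_jg_j)$ has mean one, so Markov's inequality gives $\Pr_s(\sum s_jf_j\ge\sum S_jf_j)\le e^{-G}$. The $p$-value is thus at most $2e^{-G}$, and
\begin{equation}\label{eq:reject}
 \text{the split test rejects whenever }G\ge L+\log2.
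\end{equation}

\subsection{Comparison of gains}

For $x\in(-1,1)$, let $u_0(x)=\log(1+x)$ and $u_{\pm\lambda}(x)=((1+x)^{\pm\lambda}-1)/(\pm\lambda)$. These functions are concave, and $u_{-\lambda}\le u_0\le u_\lambda$. Shrinking the bet reverses their order:
\begin{equation}\label{eq:shrink}
 \rho\,u_\lambda(x)\le u_{-\lambda}(\rho x).
\end{equation}
To see this, note first that for $x\neq0$,
\[
 \frac{\log(1+\rho x)}{\log(1+x)}\le1-\frac\delta2\le\frac{1-\lambda}{1+\lambda}.
\]
For $x<0$ the ratio is at most $\rho$, by concavity. For $x>0$ we have $\log(1+x)-\log(1+\rho x)\ge\delta x/2\ge\frac\delta2\log(1+x)$. Now both sides of \eqref{eq:shrink} vanish at zero. The derivative of the right side minus the left has the sign of $(1-\lambda)\log(1+x)-(1+\lambda)\log(1+\rho x)$, which is the sign of $x$.

For random variables, write $X\preceq Y$ if $\E(X-Y)_+$ is at most a constant. A bounded number of such relations can be chained or added, and they can be multiplied by bounded nonnegative constants. By Markov's inequality, $X\preceq Y$ implies $\Pr(X-Y>cL)=O(1/L)$ for each constant $c>0$.

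If $x_t\in[-\rho,\rho]$ is a finite sequence adapted to a filtration $(\mathcal F_t)$, then
\begin{equation}\label{eq:mart}
 \sum_t\E[u_{-\lambda}(x_t)\mid\mathcal F_{t-1}]\ \preceq\ \sum_tu_0(x_t)\ \preceq\ \sum_t\E[u_\lambda(x_t)\mid\mathcal F_{t-1}].
\end{equation}
Indeed,
\[
 \E[e^{\pm\lambda u_0(x_t)}\mid\mathcal F_{t-1}]
 =1\pm\lambda\E[u_{\pm\lambda}(x_t)\mid\mathcal F_{t-1}]
 \le\exp\big(\pm\lambda\E[u_{\pm\lambda}(x_t)\mid\mathcal F_{t-1}]\big).
\]
Each relation $X\preceq Y$ in \eqref{eq:mart} therefore has $\E e^{\lambda(X-Y)}\le1$, and so $\E(X-Y)_+\le1/\lambda$.

\subsection{Variance of the difference of $U$-statistics}

Let $U_B$ be the $U$-statistic, on the observations indexed by $B$, of a kernel of order $q$ bounded in absolute value by $c$. Suppose $|B|=|B'|=p>q$ and $|B\cup B'|=p+d$.

By the Hoeffding decomposition (Hoeffding, 1948; Serfling, 1980, Chapter~5), the variance at sample size $p$ has the form $V_p=\sum_{k=1}^qc_k/\binom pk$ with $c_k\ge0$. This is convex and decreasing for $p\ge q$, and $V_q\le c^2$. Also, $U_{B\cup B'}$ is the conditional mean of $U_B$ given the unordered observations in $B\cup B'$. Hence
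\[
 \E(U_B-U_{B\cup B'})^2=V_p-V_{p+d}\le d\,\frac{V_q-V_p}{p-q}.
\]
The same holds for $B'$, so
\begin{equation}\label{eq:stable}
 \E(U_B-U_{B'})^2\le\frac{4c^2d}{p-q}.
\end{equation}

\section{Learners of kernels}\label{sec:learn}

Let $\psi$ be a level-$\alpha$ test on $n$ observations. We also write $\psi$ for its outcome on the first $n$ of them. Replacing all labels by fresh uniform signs gives the null hypothesis with common distribution $(P+Q)/2$. The likelihood ratio against this null is at most $2^n$, so $\E\psi\le2^n\alpha$. As $\alpha$ may be taken small, we can assume that both $L$ and $n$ exceed any given constant; otherwise $\E\psi\le\varepsilon$ and there is nothing to prove.

Set
\[
 \gamma=\delta^2,\qquad b=\Big\lceil\frac{(1+\delta)n}{J}\Big\rceil,\qquad r=Jb,\qquad
 w=\Big\lfloor\frac{\gamma^3\delta n}{32J}\Big\rfloor,\qquad t_i=i(b+2w).
\]
Then $b+2w\le(1+2\delta)n/J$, and $n/w$ is bounded. For $1\le i\le J$, \emph{segment} $i$ consists of observations $t_{i-1}+1,\dots,t_i$.

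\subsection{Bets from a test}

For an ordered list $B$ of $r$ observations, let $U_B$ be the rejection probability of $\psi$ averaged over all ordered selections of $n$ of them. Let $W_t(B)$ be $\alpha$ plus the mean of $U_B$ when the labels in positions $t+1,\dots,r$ are replaced by independent uniform signs.

Write $W_t^\pm$ for the values of $W_t$ with the label in position $t$ set to $\pm1$. Their mean is $W_{t-1}$. If that label is $s_t$, we therefore have
\[
 \frac{W_t}{W_{t-1}}=1+s_t\beta_t(B),\qquad \beta_t(B):=\frac{W_t^+-W_t^-}{W_t^++W_t^-}\in(-1,1).
\]
The bet $\beta_t(B)$ uses all the points of $B$, but only the labels before position $t$.

We draw $B$ at random as follows. Independently for each $i$, choose $p_i$ uniformly from $\{b+w+1,\dots,b+2w\}$. Fill \emph{window} $i$, meaning positions $(i-1)b+1,\dots,ib$, by sampling without replacement from the first $p_i$ observations of segment $i$. With $\E_B$ denoting the average over this draw, define
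\[
 R_i=\E_B\log\frac{W_{ib}(B)}{W_{(i-1)b}(B)}.
\]
This uses no labels after segment $i$. The logarithm is at most $2L$ in absolute value.

We next show that $\sum_iR_i$ is nearly $L$ when $\psi$ rejects. Let $[r]$ be the list of the first $r$ observations. Since $U_{[r]}$ is a conditional mean of $\psi$, we have $\Pr(\psi=1,\ U_{[r]}<\gamma)\le\gamma$. For each possible $B$, \eqref{eq:stable} gives
\[
 \E(U_B-U_{[r]})^2\le\frac{8wJ}{\delta n}\le\frac{\gamma^3}4.
\]
By Chebyshev's inequality, $\Delta:=\psi\Pr_B(U_B<\gamma/2)$ then has $\E\Delta\le2\gamma$.

The sum telescopes to $\sum_iR_i=\E_B\log(W_r/\alpha)-\E_B\log(W_0/\alpha)$. Here $\log(W_r/\alpha)$ is nonnegative, and is at least $L-\log(2/\gamma)$ when $U_B\ge\gamma/2$. The term $\log(W_0/\alpha)$ is nonnegative and has mean at most $\log2$, because the level of $\psi$ gives $\E W_0\le2\alpha$. Consequently
\begin{equation}\label{eq:total}
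 L(\psi-\Delta)\preceq\sum_{i=1}^JR_i,\qquad\Pr(\Delta>\delta)\le2\delta.
\end{equation}

\subsection{Bets on new points}

Fix $i$, and number the observations of segment $i$ from $1$ to $b+2w$. For $b+w<p\le b+2w$ and $z\in\X$, let $h_p(z)$ be the mean of $\beta_t(B)$ under the following draw. The position $t$ is uniform in window $i$, and holds the point $z$. The rest of that window is sampled without replacement from the first $p-1$ observations of the segment. The other windows are drawn as before. Our learned function is
\begin{equation}\label{eq:learner}
 g^{(i)}(z)=\frac{\rho^2}{w}\sum_{p=b+w+1}^{b+2w}h_p(z).
\end{equation}
Like $R_i$, it uses no labels after segment $i$.

Condition on the other segments, and put $y_p=S_ph_p(Z_p)$. Let $\mathcal R_p$ be generated by the first $p$ observations of the segment without their order, together with its later observations. These $\sigma$-fields grow as $p$ decreases. Since $h_p$ is symmetric in the first $p-1$ observations, $y_p$ is $\mathcal R_{p-1}$-measurable.

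Given $\mathcal R_p$, observation $p$ is a uniform choice among the first $p$. Putting it at position $t$ thus makes window $i$ a uniform ordered sample from those $p$ observations. By Jensen's inequality, and telescoping over $t$,
\[
 \E[u_0(y_p)\mid\mathcal R_p]\ge\frac1b\,\E_B\Big[\log\frac{W_{ib}(B)}{W_{(i-1)b}(B)}\ \Big|\ p_i=p\Big].
\]
The right sides sum over $p$ to $wR_i/b$.

Let $\E'$ average over a fresh observation $(Z,S)$, and write $\Gamma(g)=\E'u_{-\lambda}(Sg(Z))$. Apply \eqref{eq:mart} to the variables $\rho y_p$, first backwards along $(\mathcal R_p)$ and then forwards in their natural order. Together with \eqref{eq:shrink} and concavity, this gives
\begin{align*}
 \frac{\rho wR_i}{b}
 &\le\sum_p\E[u_{-\lambda}(\rho y_p)\mid\mathcal R_p]
 \preceq\sum_pu_0(\rho y_p)
 \preceq\sum_p\E'u_\lambda(\rho Sh_p(Z))\\
 &\le\frac1\rho\sum_p\E'u_{-\lambda}(\rho^2Sh_p(Z))
 \le\frac w\rho\,\Gamma(g^{(i)}).
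\end{align*}

Now let $F$ index at most $3n$ observations independent of the $J$ segments. We multiply by the bounded constant $\rho|F|/w$ and use \eqref{eq:mart} once more, obtaining
\begin{equation}\label{eq:transfer}
 \frac{\rho^2|F|}{b}R_i\ \preceq\ |F|\,\Gamma(g^{(i)})\ \preceq\ \sum_{j\in F}\log\big(1+S_jg^{(i)}(Z_j)\big).
\end{equation}
That is, a single function earns on new data nearly the rate that the changing bets earned in window $i$.

\subsection{Final fixed-split test}

Take $J=1$, $\delta=\varepsilon/20$ and $\tau=m=\lfloor(1+\varepsilon)n\rfloor\ge t_1$. Use the kernel
\[
 k(z,z')=\artanh g^{(1)}(z)\,\artanh g^{(1)}(z').
\]
By \eqref{eq:total} and \eqref{eq:transfer}, $\rho^2(m/b)L(\psi-\Delta)\preceq G$. We have $b\le n/\rho^2$. So when $\psi=1$ and $\Delta\le\delta$, the left side is at least $\rho^5(m/n)L\ge(1+\varepsilon/2)L$. By \eqref{eq:reject}, the probability that $\psi$ rejects and the split test does not is at most $2\delta+O(1/L)$. We have proved the following.

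\begin{theorem}\label{thm:fixed}
For each $\varepsilon\in(0,1/2)$ there is $\alpha_0>0$ with this property. For every measurable space $\X$, every $n$, every $\alpha\le\alpha_0$ and every level-$\alpha$ test $\psi$ on $n$ observations, there is an inductive split test of level $\alpha$, with a rank-one kernel and $\tau=m=\lfloor(1+\varepsilon)n\rfloor$, such that
\begin{equation}\label{eq:match}
 \Pr\nolimits_{P,Q}(\psi\text{ rejects and the split test does not})\le\varepsilon\qquad\text{for all }P,Q.
\end{equation}
\end{theorem}

For an arbitrary level $\alpha$, run $\psi$ on $M$ disjoint batches, and reject if it rejects on at least a fraction $\alpha+\varepsilon/2$ of them. By Hoeffding's inequality, this test has level $e^{-M\varepsilon^2/2}$. Its power is at least $1-e^{-M\varepsilon^2/2}$ wherever $\E\psi\ge\alpha+\varepsilon$. Taking $M$ large and applying Theorem~\ref{thm:fixed} with $\varepsilon/2$ gives the next statement.

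\begin{corollary}\label{cor:level}
For all $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$ there is $C$ such that every level-$\alpha$ test $\psi$ on $n$ observations admits an inductive fixed-split test of level $\alpha$, with $N\le Cn$, whose power is at least $1-\varepsilon$ wherever that of $\psi$ is at least $\alpha+\varepsilon$. In particular, at fixed error probabilities, learned MMD tests attain the minimax sample complexity of every class of alternatives, up to a factor independent of the class.
\end{corollary}

The construction also scores well on the usual power criterion. Write $g=g^{(1)}$ and $\mu=\E'Sg(Z)$. Since $u_{-\lambda}(x)\le x-x^2/4$, we have $\Gamma(g)\le\mu^2/\E'g(Z)^2$. For the kernel $g(z)g(z')$, let $4\zeta_1/m$ be the leading term of $\Var T$. Then
\[
 \frac{\mmd^2}{\sqrt{4\zeta_1}}=\frac{|\mu|}{2\sqrt{\Var(Sg(Z))}}\ge\frac12\sqrt{\Gamma(g)_+}.
\]
By \eqref{eq:total} and \eqref{eq:transfer}, this is at least $\sqrt{L/(8n)}$ whenever $\psi$ rejects, outside an event of probability $\varepsilon$.

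\subsection{Final adaptive-split test}

Take $N=\lfloor(\kappa+\varepsilon)n\rfloor$. The constant $\kappa$ is characterized by $\int_0^1(\kappa-x)^{-1}dx=1$. Comparing with a Riemann sum, we can therefore choose $J$ large and $\delta$ small so that, for all large $n$,
\begin{equation}\label{eq:riemann}
 \sum_{i=1}^J\frac b{N-t_i}\le\rho^6.
\end{equation}
The learner stops at the first $t_i$ for which
\begin{equation}\label{eq:stop}
 \frac{N-t_i}{b}\,R_i\ge\frac L{\rho^4}.
\end{equation}
If there is none, it takes $\tau=N$. In that case \eqref{eq:riemann} gives $\sum_iR_i<\rho^2L$. By \eqref{eq:total}, the probability that this happens while $\psi=1$ is at most $2\delta+O(1/L)$.

On stopping at $t_i$, the learner bets $g^{(i)}(Z_j)$ on each $j>t_J$. The points of segments $i+1,\dots,J$ need more care, since they entered $g^{(i)}$. Cut each of these segments into a bounded number of folds $F$, of size at most
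\[
 d=\big\lfloor w\,(\delta^2/12J^2)^2\big\rfloor.
\]
For each fold, recompute $g^{(i)}$ and $R_i$ with the observations in $F$ replaced by observations $t_J+1,\dots,t_J+|F|$. Call the results $g^{(i),F}$ and $R_i^F$, and bet $g^{(i),F}(Z_j)$ on $j\in F$. No held-out label is used.

The modified segments have the same law as the original ones, and are independent of the observations in $F$. Hence \eqref{eq:transfer} applies to each fold. For every $i$, whether or not the learner stops there, the total gain $G_i$ of these bets satisfies
\[
 \frac{\rho^2(N-t_i)}bR_i-D_i\preceq G_i,\qquad D_i:=\sum_F\frac{|F|}b\,|R_i-R_i^F|.
\]

Suppose $F$ lies in segment $i'$. Given the other segments and the value of $p_{i'}$, the averages defining $R_i$ and $R_i^F$ are $U$-statistics of one kernel, of order $b$ and bounded by $2L$. They use $p_{i'}>b+w$ observations and differ in at most $d$ of them. Thus \eqref{eq:stable} gives $\E|R_i-R_i^F|\le4L\sqrt{d/w}$. As $N/b\le3J$, we get $\E D_i\le\delta^2L/J$, and so $\Pr(\max_iD_i>\delta L)\le\delta$.

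Outside this last event, \eqref{eq:stop} implies
\[
 \frac{\rho^2(N-t_i)}bR_i-D_i\ge\frac L{\rho^2}-\delta L\ge(1+\delta)L.
\]
By \eqref{eq:reject} and a union bound over $i$, the left side of \eqref{eq:match} is at most $3\delta+O(1/L)$.

\begin{theorem}\label{thm:adaptive}
Theorem~\ref{thm:fixed} also holds for an adaptive transductive split test with a rank-one Gram matrix and $N=\lfloor(\frac e{e-1}+\varepsilon)n\rfloor$ observations in total.
\end{theorem}

For fixed $\varepsilon$, both learners can be run in time polynomial in $n$ and $1/\alpha$, counting a call to $\psi$ as one step. Each $W_t^\pm$ is $\alpha$ plus the mean of $\psi$ on an input that is easy to simulate. Monte Carlo therefore gives every $R_i$ to within $1$, and every bet to within $1/N$, except with probability $1/n$. The bets lie in $[-\rho^2,\rho^2]$, so these errors change the gain by $O(1)$ and do not affect the proofs. Rejecting only on the event in \eqref{eq:reject} keeps both guarantees and avoids computing a $p$-value.

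\section{Lower bounds}\label{sec:lower}

Say that $\psi$ \emph{defeats} a split test if there is a pair $(P,Q)$ at which $\psi$ has power at least $1-\varepsilon$ and the split test has power at most $\varepsilon$. Once $K$ is chosen, the rejection region of a split test is $\{s:p(s)>0\}$, where $p=T-\text{const}$ has degree at most two and no zeros on the cube. This region has uniform measure at most $\alpha$.

\subsection{Hidden parities}

We use the following theorem of Diakonikolas et al.\ (2010). For each $\varepsilon$ there is an integer $q$, independent of the number of variables, with this property: if any $q$ coordinates of $S$ are independent uniform signs, then for every polynomial $p$ of degree at most two, $\Pr(p(S)>0)$ is within $\varepsilon/2$ of its value under the uniform distribution.

Let $\ell=\log_2(1/\alpha)$. Fix finitely many weights $a_i>0$ and thresholds $\theta_i\in[0,1)$, and put
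\[
 A(y)=\sum_{i:\,\theta_i\le y}a_i,\qquad d_i=\lfloor a_i\theta_i\ell\rfloor.
\]
Assume $n\ge\ell\sum_ia_i$ and $N\le n/\varepsilon$. Limits below are as $\ell\to\infty$, uniformly in such $n$ and $N$.

The alternatives are indexed by secrets $v_i\in\F_2^{d_i}$. With probability $a_i\ell/n$ an observation has type $i$, meaning
\[
 Z=(i,x,\sigma),\qquad S=\sigma(-1)^{\langle v_i,x\rangle},
\]
where $x\in\F_2^{d_i}$ and the sign $\sigma$ are independent and uniform. Otherwise $Z$ is a blank symbol and $S$ is a uniform sign. The labels are balanced, and the law of $Z$ does not depend on the secrets.

Let $n_i$ count the observations of type $i$ among the first $n$. The test $\psi$ rejects if $\sum_i(n_i-d_i)\ge\ell$ and some choice of secrets explains all the non-blank labels. Under any null, given the points, this has probability at most $2^{-\ell}=\alpha$. Under each of our alternatives, $\ell^{-1}\sum_i(n_i-d_i)\to\sum_ia_i(1-\theta_i)$ in probability. The power of $\psi$ therefore tends to one if
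\begin{equation}\label{eq:area}
 \int_0^1A(y)\,dy>1.
\end{equation}

Fix $\eta>0$. Call type $i$ \emph{hidden} at time $t$ if $\theta_i>t/n+\eta$, and \emph{exposed} otherwise. With probability tending to one, the points have both of the following properties for all $i$ and all $t\le N$.
\begin{enumerate}
\item The number of type-$i$ points among the first $t$ is within $\ell^{2/3}$ of $a_i\ell t/n$.
\item If type $i$ is hidden at time $t$, then any $q$ or fewer of its vectors $x$ arriving after $t$ are linearly independent modulo the span of those arriving up to $t$.
\end{enumerate}
The first is Kolmogorov's maximal inequality. For the second, condition on a sequence of types with the first property. There are $O(\ell^{q+1})$ ways to choose an initial run of type-$i$ vectors and at most $q$ later ones. For large $\ell$, each relevant choice has at most $d_i-a_i\eta\ell/2$ vectors, and so is linearly dependent with probability at most $2^{-a_i\eta\ell/2}$.

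Now draw the secrets uniformly, and run any adaptive transductive split test. Condition on points with these two properties, on the learner's randomness, and on the training labels. These determine $\tau$ and $K$. Condition also on the held-out labels of the types exposed at time $\tau$. Their number is
\[
 h=\ell\,\frac{N-\tau}n\,A(\tau/n+\eta)+o(\ell).
\]
The secrets of the hidden types remain independent, each uniform on the solutions of its training equations. By the second property, any $q$ of the remaining labels are independent uniform signs.

Fixing $h$ labels raises the uniform measure of the rejection region to at most $2^{h-\ell}$. The conditional rejection probability is thus at most $2^{h-\ell}+\varepsilon/2$. Suppose that
\begin{equation}\label{eq:rect}
 \frac{N-t}n\,A(t/n+\eta)\le1-\eta\qquad\text{for every value $t$ that $\tau$ can take.}
\end{equation}
Then the power, averaged over the secrets, is at most $\varepsilon/2+o(1)$. So under \eqref{eq:area} and \eqref{eq:rect}, $\psi$ defeats the split test once $\ell$ is large.

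\subsection{Final bound for transductive learners}

It remains to choose $A$. For a fixed split with $m\le(1-\varepsilon)n$, use one type with $\theta_1=0$ and $a_1=1+\varepsilon/2$. For a fixed split with $\tau\le(1-\varepsilon)n$, use one type with $\theta_1=1-\varepsilon/2$ and $a_1=4/\varepsilon$. In both cases \eqref{eq:area} and \eqref{eq:rect} hold with $\eta=\varepsilon/4$.

For an adaptive split with $N\le cn$, where $c=\kappa-\varepsilon>1$, take $\theta_i=(i-1)/M$ for $1\le i\le M$. Choose the weights so that
\[
 A(\theta_i)=\frac{1-\eta}{c+\eta-\theta_i}.
\]
Then $(c-y)A(y+\eta)\le1-\eta$ for $0\le y\le c$, which gives \eqref{eq:rect}. As $M\to\infty$ and $\eta\to0$, the integral in \eqref{eq:area} tends to $\log\frac c{c-1}>1$.

The three tests can be merged on the disjoint union of their sample spaces. If all the points lie in one component we apply its test, and otherwise we accept. This preserves the level, since each test is valid given the points.

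\begin{theorem}\label{thm:lower}
For each $\varepsilon\in(0,1/2)$ there are $\alpha_0>0$ and $C$ with this property. For $\alpha\le\alpha_0$ and $n\ge C\log(1/\alpha)$, some level-$\alpha$ test on $n$ observations from a finite space defeats
\begin{enumerate}
\item[(a)] every adaptive transductive split test with $N\le(\frac e{e-1}-\varepsilon)n$, and
\item[(b)] every fixed transductive split test with $N\le n/\varepsilon$ and $\min(\tau,m)\le(1-\varepsilon)n$.
\end{enumerate}
\end{theorem}

\subsection{Final bound for inductive learners}

For the last entry of the table, we hide the secret in the points themselves, using the scheme of Shamir (1979). We fix a small $\alpha$ and let $n\to\infty$.

We need one more published fact. For each $\xi>0$ there are $h$ and $\zeta>0$ such that every polynomial $p$ of degree at most two on the cube has a decision tree of depth at most $h$ with the following property. With probability at least $1-\xi$, a uniform input reaches a leaf where the restricted polynomial $p'$ satisfies one of
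\begin{enumerate}
\item[(i)] $p'$ has one sign with probability at least $1-\xi$;
\item[(ii)] $\Pr(|p'|\le\zeta\sqrt{\Var p'})\le\xi$.
\end{enumerate}
This is the regularity lemma of Diakonikolas et al.\ (2014), in the form used by Kane (2014), combined with the anticoncentration of low-influence polynomials (Carbery and Wright, 2001; Mossel et al., 2010).

Let $\F$ be the field with $2^{n^3}$ elements, and let $D\subset\F\setminus\{0\}$ have $n^3$ elements. Fix a bijection between $\F$ and $\{\pm1\}^D$. An alternative is indexed by a polynomial $\phi$ over $\F$ of degree less than $n$. Let $\chi\in\{\pm1\}^D$ correspond to $\phi(0)$. With $x\in D$ and the sign $\sigma$ independent and uniform, set
\[
 Z=(x,\phi(x),\sigma),\qquad\E[S\mid Z]=\nu\sigma\chi_x,\qquad\nu^2=\frac{2(1+\varepsilon/4)L}n.
\]
Write $v_j=\sigma_j\chi_{x_j}$. If $x_1,\dots,x_n$ are distinct, the test $\psi$ interpolates $\phi$ and rejects when $\sum_{j\le n}S_jv_j\ge\sqrt{2nL}$. Otherwise it accepts. It has level $\alpha$ by Hoeffding's inequality, and power $1-O(1/L)-o(1)$ by Chebyshev's.

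Draw $\phi$ uniformly, and consider an adaptive inductive split test with $N\le(2-\varepsilon)n$. We may condition on $x_1,\dots,x_N$ being distinct, which has probability $1-o(1)$. Given $\phi$, the points, the learner's randomness and the training labels, the held-out labels are independent with means $\nu v_j$.

Suppose first that $\tau>(1-\varepsilon/2)n$, so that $m<(1-\varepsilon/2)n$. The log likelihood ratio of the held-out labels against uniform signs has mean at most $(1-\varepsilon/4)L+o(1)$ and variance $O(L)$. Splitting according to whether it exceeds $(1-\varepsilon/8)L$, the conditional rejection probability is at most $O(1/L)+\alpha^{\varepsilon/8}$. This is below $\varepsilon/2$ for small $\alpha$.

Now fix $t\le(1-\varepsilon/2)n$. Let $K$ be the Gram matrix with its diagonal removed if $\tau=t$, and zero otherwise. Any $n-1$ values of $\phi$ on $D$ are jointly independent of $\chi$, and the training labels involve $\chi$ only at the training points. So for any set $F$ of fewer than $\varepsilon n/2$ held-out indices, the signs $(v_j)_{j\in F}$ are uniform, mutually independent, and independent of $(K_{ij})_{i,j\in F}$.

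Let $H$ be a set of at most $h$ held-out indices, and let $K'$ and $v'$ be the restrictions of $K$ and $v$ to its complement. Let $a$ be the same restriction of either one row of $K$ or a signed sum of the rows in $H$. With probability $1-o(1)$, simultaneously for all such $t$, $H$ and $a$,
\begin{equation}\label{eq:pseudo}
 |v'{}\tp K'v'|\le n^{1/4}\norm{K'}_F,\qquad|a\tp v'|\le n^{1/4}\norm a.
\end{equation}
Indeed, cut the held-out indices into $O(1/\varepsilon)$ blocks of size at most $\varepsilon n/8$. The contribution of a block, or of a pair of blocks, is a polynomial of degree at most two in signs independent of its coefficients. After division by the norm of those coefficients, each of its moments is bounded, by hypercontractivity. Each inequality therefore fails with probability smaller than any power of $1/n$, and there are only $O(n^{h+2})$ of them.

Condition as before, with $\tau=t$ and \eqref{eq:pseudo} holding. Couple the held-out labels $S$ to uniform signs $S^0$ by setting $S_j=v_j$ with probability $\nu$, and $S_j=S_j^0$ otherwise, independently in $j$. They reach the same leaf of the tree for $p$ with probability at least $1-h\nu$. There, up to a positive factor,
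\[
 p'(s)=s\tp K's+2a\tp s+\text{const},\qquad\Var p'=2\norm{K'}_F^2+4\norm a^2,
\]
where $H$ is the set of queried indices and $a$ is a signed sum of its rows. On the other coordinates, put $\tilde S=S-\nu v'$. The pairs $(\tilde S_j,S_j^0)$ are independent and centred, with $\E(\tilde S_j-S_j^0)^2\le2\nu$. Orthogonality of distinct monomials gives $\E(p'(\tilde S)-p'(S^0))^2=O(\nu)\Var p'$. Moreover,
\[
 p'(S)-p'(\tilde S)=\nu^2\,v'{}\tp K'v'+2\nu(K'v')\tp\tilde S+2\nu\,a\tp v',
\]
which has mean square $o(1)\Var p'$ by \eqref{eq:pseudo}. At a leaf satisfying (ii), the signs of $p(S)$ and $p(S^0)$ thus differ with probability at most $\xi+o(1)$.

The leaves satisfying neither condition, together with the inputs of minority sign at leaves satisfying (i), form a set of uniform measure at most $2\xi$. The likelihood ratio of $S$ against uniform signs has second moment $(1+\nu^2)^m\le e^{5L}$. By Cauchy--Schwarz, $S$ falls in that set with probability at most $(2\xi e^{5L})^{1/2}$. Altogether, the conditional rejection probability is at most
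\[
 \alpha+3\xi+(2\xi e^{5L})^{1/2}+o(1).
\]
We choose $\alpha$, then $\xi$, then $n$ to make this less than $\varepsilon/2$. The power averaged over $\phi$ is then at most $\varepsilon/2+o(1)$, which gives our last result.

\begin{theorem}\label{thm:inductive}
For each $\varepsilon\in(0,1/2)$, all small enough $\alpha$ and all $n\ge n_0(\varepsilon,\alpha)$, some level-$\alpha$ test on $n$ observations from a finite space defeats every adaptive inductive split test with $N\le(2-\varepsilon)n$.
\end{theorem}

Theorems~\ref{thm:fixed}, \ref{thm:lower}(b) and~\ref{thm:inductive} give the three entries $2$ in the table. Theorems~\ref{thm:adaptive} and~\ref{thm:lower}(a) give the entry $e/(e-1)$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aden-Ali, I., Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. \emph{FOCS}.

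Biggs, F., A. Schrab, and A. Gretton (2023). MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. \emph{NeurIPS}.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters} 8.

Cheng, X. and A. Cloninger (2022). Classification logit two-sample testing by neural networks for differentiating near manifold densities. \emph{IEEE Transactions on Information Theory} 68.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62.

Diakonikolas, I., D. M. Kane, and J. Nelson (2010). Bounded independence fools degree-2 threshold functions. \emph{FOCS}.

Diakonikolas, I., R. A. Servedio, L.-Y. Tan, and A. Wan (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. \emph{Theory of Computing} 10.

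Gerber, P. R., Y. Han, and Y. Polyanskiy (2023). Minimax optimal testing by classification. \emph{COLT}.

Gretton, A., K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola (2012). A kernel two-sample test. \emph{JMLR} 13.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19.

Kane, D. M. (2014). The correct exponent for the Gotsman--Linial conjecture. \emph{Computational Complexity} 23.

Karlin, A. R., M. S. Manasse, L. A. McGeoch, and S. Owicki (1994). Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.

Kim, I., A. Ramdas, A. Singh, and L. Wasserman (2021). Classification accuracy as a proxy for two-sample testing. \emph{Annals of Statistics} 49.

Koning, N. W. and S. van Meer (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

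K\"ubler, J. M., W. Jitkrittum, B. Sch\"olkopf, and K. Muandet (2020). Learning kernel tests without data splitting. \emph{NeurIPS}.

K\"ubler, J. M., W. Jitkrittum, B. Sch\"olkopf, and K. Muandet (2022). A witness two-sample test. \emph{AISTATS}.

Lh\'eritier, A. and F. Cazals (2018). A sequential non-parametric multivariate two-sample test. \emph{IEEE Transactions on Information Theory} 64.

Liu, F., W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland (2020). Learning deep kernels for non-parametric two-sample tests. \emph{ICML}.

Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics} 171.

Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22.

Shekhar, S. and A. Ramdas (2024). Nonparametric two-sample testing by betting. \emph{IEEE Transactions on Information Theory} 70.

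Soloff, J. A., R. F. Barber, and R. Willett (2024). Bagging provides assumption-free stability. \emph{JMLR} 25.

Sutherland, D. J. and N. Deka (2022). Unbiased estimators for the variance of MMD estimators. arXiv:1906.02104 (first version 2019).

Sutherland, D. J., H.-Y. Tung, H. Strathmann, S. De, A. Ramdas, A. Smola, and A. Gretton (2017). Generative models and model criticism via optimized maximum mean discrepancy. \emph{ICLR}.

\endgroup
\end{document}
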